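\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{{\bf Revealed Triage:\\ {\Large Generic Identification of Triage Scores and Utilities\\ from Bayesian Judges}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A triage score gives the probability of each combination of potential outcomes. Even randomized decisions do not identify it. We show that it can be recovered from the decisions of judges who hold private information. We study a binary decision made by randomly assigned Bayesian judges with correct priors and unknown utilities that do not vary with the covariates. Each defendant has one of a known number of latent types, and the covariates, the judge's private signal and the potential outcomes are independent given the type. The model is smooth, but neither the signals nor the type probabilities have a parametric form. Suppose that the covariates move the type probabilities in every direction. When the types are the four principal strata of a binary outcome, two judges with generic signals identify the triage score and, up to nonzero factors, their own utility differences between the two decisions. Identification is local in the covariates, and one judge is not enough for this. With $M$ outcome levels and $N$ distinct types satisfying a rank condition, at least $1+(N-1)/(2M-2)$ judges with generic signals identify the type probabilities and each type's outcome distributions. We do not assume unconfoundedness, monotonicity, extremely lenient judges, or a covariate excluded from the decision.
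\end{abstract}

\section{Introduction}

Courts and hospitals use risk scores to decide who receives an intervention, although a risk score describes only what would happen without one. \citet{imai2026triage} argue for a \emph{triage score} instead: the joint distribution of the potential outcomes given covariates. In a bail decision, this score reports how likely a defendant is to be rearrested under neither decision (\emph{safe}), only under cash bail (\emph{backlash}), only after release (\emph{preventable}), or under both (\emph{hopeless}).

Three obstacles separate this proposal from a working instrument. First, the triage score is not identified, because no defendant reveals both outcomes. Those authors do not construct one, and they work with additive utilities, which require only the marginal distributions. Second, their identification of the marginals requires that the analyst adjust for everything the judge knows. Third, the utility parameters must be supplied from outside the data.

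In this paper, we show that all three obstacles can be removed within a Bayesian model of judicial behavior. Defendants have finitely many latent types. A judge sees the covariates and a private signal of the type, and maximizes expected utility. The analyst knows neither the judge's utility nor the distribution of the signal. The main restrictions are that the judge's prior is correct, that the utility does not vary with the covariates, and that the covariates, the signal and the potential outcomes are independent given the type. We also assume smoothness and enough variation in the covariates.

Our main result, Theorem~\ref{thm:main}, shows that a few judges with generic signals identify the type probabilities, the outcome distributions of the types, and the judges' utility differences up to scale. For the four strata above, two judges suffice. Data on an arbitrarily small open set of covariate values are enough to determine the score locally, and Theorem~\ref{thm:few} shows that one judge cannot do this. The analyst need not assume that the types are principal strata. If they are, the data reveal it. If they are not, we obtain the exact identified set of the triage score.

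The reason is an envelope condition. When the covariates change, an optimizing judge changes the decision only for marginal defendants. As a result, the observed probabilities are derivatives of one value function, and they satisfy symmetry conditions like those of Slutsky. These conditions involve a family of commuting differential operators. We prove that the data generically determine the operators up to scale. The type probabilities are their joint eigenfunctions, and the eigenvalues give the utilities and outcome distributions. Private information, the usual source of confounding, thus becomes the source of identification.

Section~\ref{sec:model} describes the model and the meaning of ``generic.'' Section~\ref{sec:id} treats first the risk score, where there is a closed formula, and then the general case. Section~\ref{sec:eval} derives the consequences for evaluating decisions, and Section~\ref{sec:conclusion} discusses the limits of the results. Proofs are in the appendices.

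\subsection*{Related Literature}

The lack of identification is the standard objection to counterfactual utilities \citep{dawid2000}. Under unconfoundedness, \citet{koch2025} prove that expected utility is identified exactly when the utility is additive. Other utilities have been handled with bounds or with restrictions such as monotonicity \citep{tian2000,benmichael2024,hashimoto2026}. \citet{wu2025} identify the joint distribution from several experiments that share the conditional distribution of one potential outcome given the other.

The closest results use latent classes or proxies \citep{allman2009,miao2018}. In particular, \citet{shingaki2021} and \citet{kawakami2023} identify the probabilities of the four strata from covariates. Such methods need a proxy that is independent of the decision given the latent variable. In our model the judge sees and responds to every covariate, so the matrix factorizations behind these methods are unavailable.

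In the literature on selective labels \citep{lakkaraju2017}, \citet{chan2022} and \citet{arnold2022} separate skill from preferences by using parametric signals or extrapolation across decision makers. \citet{rambachan2024} and \citet{benmichael2025} leave private information unrestricted and obtain tests, bounds, and identified contrasts between human decision systems. We take an intermediate position. Our signals are nonparametric, but their distribution given the type is the same for all priors, as in \citet{coate1993}.

Using optimal behavior for identification goes back to the Roy model, where the agent knows both potential outcomes \citep{heckman1990}. \citet{dhaultfoeuille2013} exploit a differential identity in an extended Roy model. \citet{lu2019} identifies beliefs and state-dependent utilities from choices over rich menus under two information structures. \citet{chiappori2009} use overdetermined differential equations to obtain generic identification in consumer theory. Our counting argument is adapted from the formal theory of such equations \citep{seiler2010}.

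\section{A Model of Judicial Decisions}
\label{sec:model}

\subsection{Setup and Assumptions}

Let $D=0$ denote release and $D=1$ cash bail. The potential outcomes $Y(0),Y(1)$ take values in $\{0,\dots,M-1\}$ with $M\ge2$, and $Y=Y(D)$. The judge is $Z\in\{1,\dots,J\}$. The covariates $X$ lie in an open subset $\cX$ of a Euclidean space and have full support there for each judge. The defendant has a latent type $T\in\{1,\dots,N\}$, where $N$ is known. The judge sees $X$ and a signal $S$, which may take values in any measurable space. The analyst sees $(X,Z,D,Y)$. We write $\Delta$ for the open probability simplex in $\R^N$.

\begin{assumption}[Random assignment and latent types]\label{as:types}
There are a map $s:\cX\to\Delta$ and probability distributions $\Gamma_t$ and $\Lambda_{jt}$ such that
\[
\Pr\{T=t,\ (Y(0),Y(1))=y,\ S\in B\mid X=x,Z=j\}=s_t(x)\,\Gamma_t(y)\,\Lambda_{jt}(B).
\]
\end{assumption}

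The triage score is $\sum_t s_t(x)\Gamma_t$. Let $\mu_{0t},\mu_{1t}\in\R^M$ be the two marginals of $\Gamma_t$. In the leading example the types are the principal strata, so that $N=M^2$ and the triage score is $s$ itself.

\begin{assumption}[Bayesian decisions]\label{as:bayes}
Judge $j$ has a vector of gains $\theta_j\in\R^N$, with no zero entry and with entries of both signs. The judge chooses $D=1$ exactly when $\E[\theta_{jT}\mid X,S,Z=j]>0$.
\end{assumption}

A judge who maximizes a counterfactual utility $u_j(d,y)$, additive or not, has the gains $\theta_{jt}=\sum_y\Gamma_t(y)\{u_j(1,y)-u_j(0,y)\}$. The gains may also contain type-specific payoffs that are not recorded in $Y$.

Let $\lambda_{jt}$ be the density of $\Lambda_{jt}$ with respect to $\Lambda_j=\sum_t\Lambda_{jt}$. The judge's \emph{value function} is the expected gain over releasing everyone when the prior is $s$:
\begin{equation}\label{eq:value}
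H_j(s)=\int\Big(\sum_t\theta_{jt}s_t\lambda_{jt}\Big)_+d\Lambda_j .
\end{equation}

\begin{assumption}[Smoothness]\label{as:smooth}
The map $s$ is $C^\infty$, and each $H_j$ is $C^\infty$ on a neighborhood of $s(\cX)$.
\end{assumption}

A \emph{structure} is a collection $(s,\Gamma,\theta,\Lambda)$ satisfying Assumptions~\ref{as:types}--\ref{as:smooth}. The data determine the continuous functions
\[
p_j(x)=\big(\Pr(D=d,Y=m\mid X=x,Z=j)\big)_{d,m}\in\R^{2M}.
\]
Two structures are \emph{equivalent} on a set if they give the same $p_1,\dots,p_J$ there.

Decisions are generally confounded in this model, since $S$ is informative about $T$. The signal can stand for a live hearing or for an affidavit that the analyst does not model. The whole analysis may be conditioned on further variables, such as race or the charge. Utilities and signals may then depend on those variables freely.

\subsection{Observable Implications}

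Extend each function $F$ on $\Delta$ to the positive orthant so that it is homogeneous of degree one, and put $L_tF=s_t\,\partial F/\partial s_t$. Let $\cV\subset\R^{2M}$ be the space of vectors whose entries sum to zero. Define
\[
\nu_t=(-\mu_{0t},\mu_{1t})\in\cV,\qquad w_{jt}=\frac{\nu_t}{\theta_{jt}},\qquad A_j=\sum_t w_{jt}L_t,\qquad p^0(s)=\sum_t s_t\,(\mu_{0t},0).
\]
Thus $A_j$ is a vector of $2M$ differential operators. We use the notation $(a\wedge b)_{il}=a_ib_l-a_lb_i$, including when $a$ is a vector of operators.

\begin{lemma}[Envelope and symmetry conditions]\label{lem:envelope}
Every structure has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Pr(D=1\mid T=t,X=x,Z=j)=a_{jt}(s(x))$, where $a_{jt}=\theta_{jt}^{-1}\partial H_j/\partial s_t$. Moreover, $\sum_t\theta_{jt}s_t\,da_{jt}=0$.
\item $p_j(x)=P_j(s(x))$, where $P_j=p^0+A_jH_j$.
\item The components of $A_j$ commute, $A_js_t=w_{jt}s_t$, and
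\begin{equation}\label{eq:sym}
A_j\wedge P_j=\omega_j(s):=\sum_t s_t\;w_{jt}\wedge(\mu_{0t},0).
\end{equation}
\end{enumerate}
\end{lemma}

The signal distribution enters \eqref{eq:sym} only through the observed probabilities. The difficulty is that the derivatives are taken with respect to $s$, which is the unknown.

\subsection{Generic Signals}

Some signals must be excluded. For example, two identical judges provide no more information than one.

\begin{definition}[Generic signals]\label{def:generic}
A statement holds \emph{for generic signals at $x_0$} if there is a nonzero polynomial $\Psi$ in $s$ and finitely many derivatives of $H_1,\dots,H_J$ on $\Delta$ such that the statement holds whenever $\Psi\ne0$ at $s(x_0)$. The polynomial may depend only on the true $\mu$ and $\theta$.
\end{definition}

The next result shows that this condition is satisfied by almost every perturbation of any given signals. Let $\cF_d$ be the set of polynomials $f$ of degree at most $d$ that are positive on the closed simplex $\bar\Delta$ and satisfy $\int\ell_tf(\ell)\,d\ell=1$ for all $t$. It is a nonempty open subset of a finite-dimensional affine space. Each $f\in\cF_d$ defines a signal $\ell\in\bar\Delta$ with density $\ell_tf(\ell)$ given $T=t$.

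\begin{proposition}[Almost every perturbation is generic]\label{prop:generic}
Fix gains as in Assumption~\ref{as:bayes}, a nonzero polynomial $\Psi$, and a sufficiently large $d$. Take any signals whose value functions are smooth on an open set $\mathcal O\subset\Delta$, and any $\epsilon\in(0,1]$. Suppose that with probability $\epsilon$ judge $j$ instead receives the signal defined by $f_j$, and knows this. Then for Lebesgue almost every $(f_1,\dots,f_J)\in\cF_d^J$, we have $\Psi\neq0$ almost everywhere on $\mathcal O$.
\end{proposition}

\section{Nonparametric Identification}
\label{sec:id}

\subsection{The Risk Score}

We begin with the classical selective labels problem. Suppose it is known that $T=Y(0)\in\{0,1\}$, and use only the outcomes of released defendants. Write $\psi(x)=\Pr(Y(0)=1\mid X=x)$ for the risk score and $c_j=-\theta_{j0}/\theta_{j1}$ for the posterior odds at which judge $j$ is indifferent. The data are $q_{jy}(x)=\Pr(D=0,Y=y\mid X=x,Z=j)$.

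The release probabilities of the two types are $q_{j1}/\psi$ and $q_{j0}/(1-\psi)$. For any directional derivative $\partial$ in $x$, Lemma~\ref{lem:envelope}(a) therefore gives
\begin{equation}\label{eq:ode}
F_j:=\partial q_{j1}-c_j\,\partial q_{j0}=\Big(\frac{q_{j1}}{\psi}+\frac{c_jq_{j0}}{1-\psi}\Big)\partial\psi .
\end{equation}
With two judges, we can eliminate $\partial\psi$.

\begin{theorem}[Identification of the risk score]\label{thm:risk}
Consider structures with $T=Y(0)\in\{0,1\}$ and $J=2$, and suppose that $\partial\psi(x_0)\ne0$. For generic signals at $x_0$, the functions $q_{jy}$ on any neighborhood of $x_0$ determine $c_1$, $c_2$ and $\psi$ near $x_0$. The risk score satisfies
\begin{equation}\label{eq:odds}
\frac{\psi}{1-\psi}=\frac{F_2\,q_{11}-F_1\,q_{21}}{F_1c_2\,q_{20}-F_2c_1\,q_{10}} .
\end{equation}
\end{theorem}

Thus the rearrest rate that detained defendants would have had is identified even if both judges detain most defendants.

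\subsection{General Case}

We now allow $N$ types with unknown outcome distributions.

\begin{assumption}[Distinct types and rank]\label{as:rank}
The vectors $\nu_1,\dots,\nu_N$ are distinct and span $\cV$.
\end{assumption}

Assumption~\ref{as:rank} holds when the types are the principal strata. For a binary outcome, it says that the $N$ pairs of risks under release and under cash bail are distinct and do not lie on one line.

\begin{theorem}[Identification of types and utilities]\label{thm:main}
Consider a structure satisfying Assumption~\ref{as:rank}, and a point $x_0$ at which the Jacobian of $s$ has rank $N-1$. Suppose that
\begin{equation}\label{eq:count}
J\ge1+\frac{N-1}{2M-2}\qquad\text{or}\qquad(M,N,J)=(2,4,2).
\end{equation}
For generic signals at $x_0$, every structure $(s',\Gamma',\theta',\Lambda')$ with $N$ types that is equivalent on some neighborhood of $x_0$ satisfies, after relabeling its types,
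\[
s'=s\ \text{ near }x_0,\qquad \mu'_{dt}=\mu_{dt}\ \text{ for all }d,t,
\]
and each $\theta'_j$ is a nonzero multiple of $\theta_j$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Genericity concerns only the signals. The judges may have equal utilities, and these may be standard, additive or neither. The competing structure need not be generic or satisfy either rank condition. The sign of $\theta_j$ is settled by the judge's preferred decision for any one type, such as release for a safe defendant.

\subsection{The Number of Judges}

\begin{theorem}[Failure with too few judges]\label{thm:few}
Consider a structure satisfying Assumption~\ref{as:rank}, with $J(2M-1)\le N-1$. For generic signals at $x_0$, there is an equivalent structure on a neighborhood of $x_0$ with the same $\Gamma$ and $\theta$ but with $s'(x_0)\ne s(x_0)$.
\end{theorem}

For the four strata of a binary outcome, the number of judges needed for generic local identification is therefore exactly two. For the $M^2$ strata of a general outcome, $J\ge(M+3)/2$ is enough and $J\le M/2$ is not. This leaves one value of $J$ undecided for each $M\ge3$.

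\section{Evaluating Decisions}
\label{sec:eval}

Call a structure \emph{revealing} if it satisfies Assumption~\ref{as:rank} and \eqref{eq:count}, and if the rank and genericity conditions of Theorem~\ref{thm:main} hold on a dense subset of $\cX$. A map of full rank is open. Hence, when $s$ has rank $N-1$ on a dense set, Proposition~\ref{prop:generic} supplies the genericity condition for almost every perturbation of the signals.

Following \citet{koch2025}, call a utility \emph{additive} if $u(d,y)=u_0(d,y_0)+u_1(d,y_1)$. This class contains the utilities of \citet{imai2026triage}.

\begin{corollary}[Triage scores and expected utilities]\label{cor:eval}
Suppose that the true structure is revealing.
\begin{enumerate}[label=(\alph*)]
\item The expectation of every additive utility is identified, for each judge and for each decision rule $\pi(X)$.
\item The triage scores compatible with the data are exactly the functions $\sum_ts_t(x)\Gamma'_t$ in which each $\Gamma'_t$ has marginals $\mu_{0t}$ and $\mu_{1t}$.
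\item If the true types are the principal strata, then the triage score is identified on $\cX$. The expectation of every counterfactual utility is then identified for each rule $\pi(X)$, and for each judge whose own utility is additive.
\end{enumerate}
\end{corollary}

Part (a) permits the comparison of judges with an algorithm without unconfoundedness. In the setting of part (c), the optimal covariate-based rule for any utility $u$ is also identified, since it maximizes $\sum_yu(d,y)s_y(x)$ over $d$.

In the same setting, Theorem~\ref{thm:main} elicits $u_j(1,y)-u_j(0,y)$ up to scale. A judge acts on a risk score utility when this difference depends only on $y_0$. The judge acts on an additive utility when it has no interaction between $y_0$ and $y_1$. The data determine whether each of these holds.

\section{Concluding Remarks}
\label{sec:conclusion}

Under the Bayesian model studied here, the triage score and the judges' utilities can be recovered from confounded decisions. The assumptions are substantive. Judges must have correct priors, the number of types must be known, and $N-1$ continuous covariates must move the prior without changing the signal distributions or the utilities. We do not claim that these conditions hold in the Utah experiment of \citet{imai2026triage}. In particular, a Bayesian judge ignores a recommendation that is a function of $X$, so the two arms of such an experiment would count as one judge.

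Three questions remain open. Our proof does not display the polynomial $\Psi$, so it does not certify a particular family of signals such as the Gaussian. We obtain no rate of estimation, and the reliance on derivatives suggests that rates may be slow. Finally, the symmetry condition \eqref{eq:sym} uses the fact that the decision is binary, and a different argument is needed for three or more decisions.

\begin{thebibliography}{99}\small

\bibitem[Allman et~al.(2009)]{allman2009} Allman, E.~S., C.~Matias, and J.~A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

\bibitem[Arnold et~al.(2022)]{arnold2022} Arnold, D., W.~Dobbie, and P.~Hull (2022). Measuring racial discrimination in bail decisions. \emph{American Economic Review} 112, 2992--3038.

\bibitem[Ben-Michael et~al.(2025)]{benmichael2025} Ben-Michael, E., D.~J. Greiner, M.~Huang, K.~Imai, Z.~Jiang, and S.~Shin (2025). Does AI help humans make better decisions? A statistical evaluation framework for experimental and observational studies. \emph{Proceedings of the National Academy of Sciences} 122, e2505106122.

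\bibitem[Ben-Michael et~al.(2024)]{benmichael2024} Ben-Michael, E., K.~Imai, and Z.~Jiang (2024). Policy learning with asymmetric counterfactual utilities. \emph{Journal of the American Statistical Association} 119, 3045--3058.

\bibitem[Bochnak et~al.(1998)]{bochnak1998} Bochnak, J., M.~Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Chan et~al.(2022)]{chan2022} Chan, D.~C., M.~Gentzkow, and C.~Yu (2022). Selection with variation in diagnostic skill: Evidence from radiologists. \emph{Quarterly Journal of Economics} 137, 729--783.

\bibitem[Chiappori and Ekeland(2009)]{chiappori2009} Chiappori, P.-A. and I.~Ekeland (2009). The microeconomics of efficient group behavior: Identification. \emph{Econometrica} 77, 763--799.

\bibitem[Coate and Loury(1993)]{coate1993} Coate, S. and G.~C. Loury (1993). Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review} 83, 1220--1240.

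\bibitem[Dawid(2000)]{dawid2000} Dawid, A.~P. (2000). Causal inference without counterfactuals. \emph{Journal of the American Statistical Association} 95, 407--424.

\bibitem[D'Haultfoeuille and Maurel(2013)]{dhaultfoeuille2013} D'Haultfoeuille, X. and A.~Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \emph{Journal of Econometrics} 174, 95--106.

\bibitem[Flanders(1962)]{flanders1962} Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37, 10--16.

\bibitem[Hashimoto et~al.(2026)]{hashimoto2026} Hashimoto, N., Y.~Kawakami, and J.~Tian (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

\bibitem[Heckman and Honor\'e(1990)]{heckman1990} Heckman, J.~J. and B.~E. Honor\'e (1990). The empirical content of the Roy model. \emph{Econometrica} 58, 1121--1149.

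\bibitem[Imai et~al.(2026)]{imai2026triage} Imai, K., S.~Shin, D.~J. Greiner, and R.~Halen (2026). Triage score: A counterfactual risk assessment instrument. arXiv:2606.21050.

\bibitem[Kawakami et~al.(2023)]{kawakami2023} Kawakami, Y., R.~Shingaki, and M.~Kuroki (2023). Identification and estimation of the probabilities of potential outcome types using covariate information in studies with non-compliance. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 37.

\bibitem[Koch and Imai(2025)]{koch2025} Koch, B. and K.~Imai (2025). Statistical decision theory with counterfactual loss. arXiv:2505.08908.

\bibitem[Lakkaraju et~al.(2017)]{lakkaraju2017} Lakkaraju, H., J.~Kleinberg, J.~Leskovec, J.~Ludwig, and S.~Mullainathan (2017). The selective labels problem: Evaluating algorithmic predictions in the presence of unobservables. \emph{Proceedings of KDD}, 275--284.

\bibitem[Lu(2019)]{lu2019} Lu, J. (2019). Bayesian identification: A theory for state-dependent utilities. \emph{American Economic Review} 109, 3192--3228.

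\bibitem[Miao et~al.(2018)]{miao2018} Miao, W., Z.~Geng, and E.~J. Tchetgen~Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Rambachan(2024)]{rambachan2024} Rambachan, A. (2024). Identifying prediction mistakes in observational data. \emph{Quarterly Journal of Economics} 139, 1665--1711.

\bibitem[Seiler(2010)]{seiler2010} Seiler, W.~M. (2010). \emph{Involution: The Formal Theory of Differential Equations and its Applications in Computer Algebra}. Springer.

\bibitem[Shingaki and Kuroki(2021)]{shingaki2021} Shingaki, R. and M.~Kuroki (2021). Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Tian and Pearl(2000)]{tian2000} Tian, J. and J.~Pearl (2000). Probabilities of causation: Bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence} 28, 287--313.

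\bibitem[Wu and Mao(2025)]{wu2025} Wu, P. and X.~Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv preprint.

\end{thebibliography}

\appendix

\section{Preliminary Results}

Throughout the appendices, $n=N-1$ and $r=2M-1=\dim\cV$. We identify $\Delta$ with an open subset of $\R^n$. Its tangent space is $E=\{\eta\in\R^N:\sum_t\eta_t=0\}$, and $\zeta,\xi\in E^*$ denote covectors. ``Almost all $\zeta$'' means all $\zeta$ outside a proper algebraic subset.

\subsection{Proof of Lemma~\ref{lem:envelope}}

We suppress $j$. By Bayes' rule, $D=1$ exactly when $\sum_t\theta_ts_t\lambda_t(S)>0$. The two one-sided derivatives of \eqref{eq:value} in $s_t$ differ by $|\theta_t|$ times the probability of a tie given $T=t$. Since $H$ is differentiable, ties have probability zero and $\partial H/\partial s_t=\theta_ta_t$. Euler's identity gives $\sum_ts_t\,d(\partial H/\partial s_t)=0$. This proves (a).

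By Assumption~\ref{as:types}, $p=\sum_ts_t((1-a_t)\mu_{0t},\,a_t\mu_{1t})=p^0+\sum_t\nu_ts_ta_t$, which is (b).

The operators $L_t$ preserve homogeneity and commute, because they are partial derivatives in the coordinates $\log s_t$. Also, $L_ts_t=s_t$ and $L_ts_{t'}=0$ for $t'\ne t$. Hence $A\wedge AH=0$ and $A\wedge p^0=\omega$, which proves (c). \qed

\medskip
On $\Delta$ we have $L_tF=s_t\{F+dF(e_t-s)\}$, where $e_t$ is the $t$th vertex. Therefore
\begin{equation}\label{eq:split}
A_jF=v_j(dF)+g_jF,\qquad v_j(\zeta)=\sum_tw_{jt}s_t\ip{\zeta}{e_t-s},\qquad g_j=\sum_tw_{jt}s_t .
\end{equation}
As $\zeta$ varies, the coefficients $s_t\ip{\zeta}{e_t-s}$ range over all vectors with sum zero. So the image of the linear map $v_j:E^*\to\cV$ is the span of the differences $w_{jt}-w_{jt'}$. Under Assumption~\ref{as:rank}, this gives
\begin{equation}\label{eq:ranktwo}
\operatorname{rank}v_j\ge r-1\ge2 .
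\end{equation}

\subsection{A Counting Lemma}

Consider a finite system $F=0$ of differential equations for functions $u_1,\dots,u_m$ of $s\in\R^n$. We assume that $F$ is a rational function of $s$, a finite-dimensional constant parameter $c$, and the derivatives of each $u_a$ up to a specified order $o_a\ge0$. The \emph{symbol} in the direction $\zeta$ is the linear map
\[
(\dot u_1,\dots,\dot u_m)\longmapsto\sum_a\sum_{|\alpha|=o_a}\frac{\partial F}{\partial(\partial^\alpha u_a)}\,\zeta^\alpha\,\dot u_a .
\]
Its \emph{nullity} is the dimension of its kernel.

\begin{lemma}[Counting derivatives]\label{lem:count}
Let $1\le q\le m$. There is a nonzero polynomial $\Psi$ in $s$ and finitely many derivatives of $u_1,\dots,u_q$ with the following property. Suppose that $u$ is a smooth solution near $s$ for some $c$, with the denominators of $F$ nonzero, and that $\Psi\ne0$ at $s$. Then the symbol at $s$ has nullity at least $q$ for every $\zeta\ne0$.
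\end{lemma}

\begin{proof}
We use three facts about semialgebraic sets \citep{bochnak1998}. Projections are semialgebraic and do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set of less than full dimension lies in the zero set of a nonzero polynomial.

A \emph{base point} is a value of $c$, $s$ and the derivatives of each $u_a$ up to order $o_a$. Call it \emph{bad} if $F$ is defined there and the symbol has nullity less than $q$ for some $\zeta\ne0$. The bad points form a semialgebraic set. Let $\Sigma_k$ be the semialgebraic set of their extensions by derivatives of each $u_a$ up to order $o_a+k$ that satisfy the differentiated equations $\partial^\alpha F=0$ for $1\le|\alpha|\le k$.

Fix a bad point and $l\ge1$. The equations with $|\alpha|=l$ are affine in the derivatives of orders $o_a+l$, and their linear part depends only on the base point. We bound the dimension of its kernel. After a linear change of coordinates, we may take $\zeta=ds_1$. Choose $m-q+1$ independent columns of the symbol. Call the corresponding unknowns \emph{principal} and the other $q-1$ unknowns \emph{free}.

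After taking linear combinations, the linear equations express $\partial^\alpha\partial_1^{o_a}u_a$, for each principal $u_a$, in terms of two kinds of quantities. These are derivatives of free unknowns, and derivatives $\partial^\beta u_b$ of principal unknowns with $\beta_1-o_b<\alpha_1$. By induction on $\alpha_1$, an element of the kernel is determined by the free derivatives and the principal derivatives with $\beta_1<o_b$. Their number is $(q-1)l^{n-1}/(n-1)!+o(l^{n-1})$, uniformly over bad points.

Summing over $l\le k$ gives $\dim\Sigma_k\le(q-1)k^n/n!+o(k^n)$. The space of values of $s$ and of the derivatives of $u_1,\dots,u_q$ up to order $k$ has dimension $n+q\binom{n+k}{n}\ge qk^n/n!$. For large $k$, the projection of $\Sigma_k$ to this space therefore lies in the zero set of a nonzero polynomial $\Psi$. A smooth solution with a bad base point gives an element of $\Sigma_k$, so $\Psi$ vanishes there.
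\end{proof}

\subsection{General Position}

Write $G_j=dP_j:E\to\cV$ and $G=(G_1,\dots,G_J)$.

\begin{lemma}[General position]\label{lem:position}
Under Assumption~\ref{as:rank}, the following hold outside the zero set of a nonzero polynomial in $s$ and the derivatives of $H_1,\dots,H_J$ up to order two.
\begin{enumerate}[label=(\alph*)]
\item Each $G_j$ has rank at least two. If $Jr\le n$, then $G$ maps onto $\cV^J$.
\item Suppose that $(J-1)(r-1)\ge n$. For each $j$ and almost all $\zeta$, the only $\eta$ with $G_l\eta\in\R v_l(\zeta)$ for all $l\ne j$ is $\eta=0$.
\item Suppose that $(M,N,J)=(2,4,2)$. Then $G_1$ and $G_2$ are invertible. Put
\[
\bar v=G_1G_2^{-1}v_2,\qquad\beta(\zeta,\xi)=\ip{\zeta}{G_2^{-1}v_2(\xi)} .
\]
There is a plane $\cZ\subset E^*$ on which $\beta$ is nondegenerate and the three coordinates of $v_1(\zeta)\wedge\bar v(\zeta)\in\bigwedge^2\cV$ are linearly independent quadratic forms. The same holds with the judges interchanged.
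\end{enumerate}
\end{lemma}

\begin{proof}
With $\zeta$ or $\cZ$ held fixed, each property follows from the nonvanishing of certain determinants. These are rational functions of $s$ and the derivatives. It is thus enough to give one example of each property. The properties are open and are unchanged when all the $G_j$ are multiplied by the same nonzero number. By multiplying the $H_j$ by a large constant, we may ignore the term $dp^0$ in $G_j$.

Let $B_j$ be the Hessian of $H_j$ in the coordinates $\log s_t$ on the orthant. For $\gamma\in\cV^*$ and $\eta\in E$, we then have
\begin{equation}\label{eq:hess}
\ip{\gamma}{G_j\eta}=B_j\big((\ip{\gamma}{w_{jt}})_t,\ (\eta_t/s_t)_t\big).
\end{equation}
The first argument is injective in $\gamma$ by Assumption~\ref{as:rank}, and the second is injective in $\eta$. By Euler's identity, $B_j$ determines the value and first derivatives of $H_j$. The derivatives on $\Delta$ up to order two form a space of dimension $N(N+1)/2$. Hence every symmetric form $B_j$ occurs.

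Given two subspaces of $\R^N$, some symmetric form pairs them with rank equal to the smaller dimension. To see this, extend a basis of their intersection to a basis of each. Take the identity form on the intersection and pair off the remaining basis vectors.

Taking the whole of $\cV^*$ and $E$ in \eqref{eq:hess} gives rank $\min(r,n)\ge2$. Choosing the judges one at a time, each can reduce the dimension of the common kernel by $r$, or to zero. This proves (a). For (b), fix $\zeta$ with all $v_l(\zeta)\ne0$, and use the annihilator of $v_l(\zeta)$ in place of $\cV^*$. Each judge $l\ne j$ now reduces the dimension by $r-1$, or to zero. So the map $\eta\mapsto(G_l\eta\wedge v_l(\zeta))_{l\ne j}$ can be made injective. It is then injective for almost all $\zeta$.

For (c), the two arguments in \eqref{eq:hess} range over hyperplanes of $\R^4$. The first is fixed and the second is $s^\perp$, so we can choose $s$ to make them distinct for both judges. A bilinear form on their product extends to a symmetric form if it is symmetric on their two-dimensional intersection. Thus each $G_j$ is restricted by only one linear condition.

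By \eqref{eq:ranktwo}, there is a plane $\cZ$, with basis $\zeta_1,\zeta_2$, on which $v_1$ and $v_2$ are injective. Choose an invertible $Q$ with $Qv_2(\zeta_1)=v_1(\zeta_2)$ and $Qv_2(\zeta_2)\notin v_1(\cZ)$. The admissible $G_2$ for which $G_1=QG_2$ is also admissible form a space of dimension at least seven. This space contains an invertible matrix, because a linear space of singular $3\times3$ matrices has dimension at most six \citep{flanders1962}.

In a suitable basis of $\cV$ we now have $v_1(\zeta)=(x,y,0)$ and $\bar v(\zeta)=(0,x,y)$ at $\zeta=x\zeta_1+y\zeta_2$. The coordinates of the wedge product are $x^2$, $xy$ and $y^2$, which are independent. Finally, the matrix of $\beta$ has rank two or three. Its adjugate has rank one or three and so is not skew-symmetric. The determinant of $\beta$ on a plane is the quadratic form of the adjugate at a normal vector. A small rotation of $\cZ$ therefore makes $\beta$ nondegenerate.
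\end{proof}

\section{Main Identification Results}

\subsection{Proof of Theorem~\ref{thm:risk}}

By \eqref{eq:ode}, the denominator of \eqref{eq:odds} equals
\[
(\partial\psi/\psi)\,(c_2q_{11}q_{20}-c_1q_{21}q_{10}),
\]
and the numerator is $\psi/(1-\psi)$ times this. The second factor is a nonzero polynomial in $\psi$, the $H_j$ and their first derivatives. Include it in $\Psi$. Then \eqref{eq:odds} holds near $x_0$, and $q_{j0}+q_{j1}>0$ for both judges.

Let another structure, with risk score $\psi'$ and thresholds $c'_j$, give the same $q_{jy}$. By \eqref{eq:ode}, the differential of $(q_{jy})_{j,y}$ has the same kernel as $d\psi$. This kernel contains that of $d\psi'$, so the two are equal. Hence $\psi'=\Phi(\psi)$ near $x_0$ for a smooth $\Phi$. Equation \eqref{eq:ode} for the other structure becomes
\[
\frac{dq_{j1}}{d\psi}-c'_j\frac{dq_{j0}}{d\psi}=\Big(\frac{q_{j1}}{\Phi}+\frac{c'_jq_{j0}}{1-\Phi}\Big)\frac{d\Phi}{d\psi},\qquad j=1,2,
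\]
where, by Lemma~\ref{lem:envelope},
\[
q_{j1}=\psi-\frac{\psi}{\theta_{j1}}\Big(H_j+(1-\psi)\frac{dH_j}{d\psi}\Big),\qquad
q_{j0}=(1-\psi)-\frac{1-\psi}{\theta_{j0}}\Big(H_j-\psi\frac{dH_j}{d\psi}\Big).
\]
Regard this as a system for $(H_1,H_2,\Phi)$ of orders $(2,2,1)$, with parameter $(c'_1,c'_2)$. In equation $j$, the coefficient of the second derivative of $H_j$ is $-\psi(1-\psi)(1-c'_j/c_j)/\theta_{j1}$. The coefficient of the derivative of $\Phi$ is nonzero in both equations. If $c'_j\ne c_j$ for some $j$, the symbol has rank two and nullity one. Lemma~\ref{lem:count} with $q=2$ excludes this for generic signals. Thus $c'_j=c_j$ for both judges, and \eqref{eq:odds} gives $\psi'=\psi$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We apply Lemma~\ref{lem:count} to finitely many systems. Each depends only on the true $(\mu,\theta)$ and has $(\mu',\theta')$ as its parameter. Let $\Psi$ be the product of the resulting polynomials and the polynomial of Lemma~\ref{lem:position}. We work on a small neighborhood of $s(x_0)$ on which $\Psi\ne0$.

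By Lemma~\ref{lem:position}(b) or (c), $G$ is injective. So the Jacobian of $(p_1,\dots,p_J)$ has the same kernel as $ds$ near $x_0$. This kernel contains that of $ds'$, and $ds'$ has rank at most $n$, so the kernels are equal. Therefore $s'=\Phi\circ s$ near $x_0$ for a local diffeomorphism $\Phi$, and $P'_j\circ\Phi=P_j$.

Pull back the operators of the competing structure by $\Phi$, and call them $A'_j$. As in \eqref{eq:split}, write $A'_jF=v'_j(dF)+g'_jF$. Here
\[
v'_j(\xi)=\sum_tw'_{jt}\Phi_t\,\ip{\xi}{(d\Phi)^{-1}(e_t-\Phi)},\qquad g'_j=\sum_tw'_{jt}\Phi_t .
\]
By Lemma~\ref{lem:envelope}, the components of $A'_j$ commute, $A'_j\Phi_t=w'_{jt}\Phi_t$, and
\begin{equation}\label{eq:system}
A'_j\wedge(p^0+A_jH_j)=\omega'_j(\Phi),\qquad j=1,\dots,J .
\end{equation}
The map $v'_j$ is nonzero at every point. Otherwise all the $w'_{jt}$ would coincide, and all competing types would have the same outcome distributions. Then $P_j$ would take values in a line, contrary to Lemma~\ref{lem:position}(a).

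To compute symbols in the direction $\zeta$, vary the second derivative of $H_j$ by $h_j\,\zeta\otimes\zeta$, and vary $d\Phi$ by $(d\Phi\,\eta)\otimes\zeta$ with $\eta\in E$. The resulting variations are
\begin{equation}\label{eq:var}
\dot G_j=h_j\,v_j(\zeta)\otimes\zeta,\qquad \dot v'_j(\xi)=-\ip{\xi}{\eta}\,v'_j(\zeta).
\end{equation}

We will also use the following fact. Let $R$ and $Q$ be vectors of homogeneous polynomials of the same degree, where the entries of $Q$ have no common factor.
\begin{equation}\label{eq:const}
\text{If $R(\zeta)=\alpha(\zeta)Q(\zeta)$ for almost all $\zeta$, then $R=\alpha_0Q$ for a constant $\alpha_0$.}
\end{equation}
Indeed, $\alpha$ is a rational function of degree zero whose reduced denominator divides every entry of $Q$.

Steps 1 and 2 show that, for each $j$,
\begin{equation}\label{eq:prop}
v'_j=\rho\,v_j\quad\text{for a smooth, nowhere zero function $\rho$ of $s$.}
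\end{equation}

\paragraph{Step 1: the case $(J-1)(r-1)\ge n$.}
Regard \eqref{eq:system} as a system of order two in $H_1,\dots,H_J$ and order one in $\Phi$. By \eqref{eq:var}, its symbol is
\[
(\eta,h)\longmapsto\Big(v'_l(\zeta)\wedge\big(h_lv_l(\zeta)-G_l\eta\big)\Big)_{l=1}^J .
\]
By Lemma~\ref{lem:count} with $q=J$, the nullity is at least $J$.

For almost all $\zeta$, the vectors $v_l(\zeta)$ and $v'_l(\zeta)$ are nonzero and the map
\[
(\eta,h)\longmapsto\big(G_l\eta-h_lv_l(\zeta)\big)_{l=1}^J
\]
is injective. This holds in both cases of \eqref{eq:count}, by parts (b) and (c) of Lemma~\ref{lem:position} respectively. The map sends the kernel of the symbol into the $J$-dimensional space $\bigoplus_l\R v'_l(\zeta)$, and hence onto it. So for each $j$ there is $(\eta,h)$ with
\begin{equation}\label{eq:onto}
G_j\eta-h_jv_j(\zeta)=v'_j(\zeta),\qquad G_l\eta=h_lv_l(\zeta)\quad(l\ne j).
\end{equation}

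If $(J-1)(r-1)\ge n$, Lemma~\ref{lem:position}(b) gives $\eta=0$. Thus $v'_j(\zeta)$ is a multiple of $v_j(\zeta)$ for almost all $\zeta$. By \eqref{eq:ranktwo} and \eqref{eq:const}, the multiple does not depend on $\zeta$. It is smooth and nonzero because $v_j$ and $v'_j$ are. This proves \eqref{eq:prop}.

\paragraph{Step 2: the case $(M,N,J)=(2,4,2)$.}
By symmetry, take $j=1$. Equation \eqref{eq:onto} gives $v'_1(\zeta)=h_2\bar v(\zeta)-h_1v_1(\zeta)$. The coordinates of $v_1\wedge\bar v$ have no common factor, since on $\cZ$ they span all binary quadratic forms. Apply \eqref{eq:const} to $v'_1\wedge\bar v$ and to $v_1\wedge v'_1$, with $Q=v_1\wedge\bar v$. We obtain
\begin{equation}\label{eq:pencil}
v'_1=a\,v_1+b\,G_1G_2^{-1}v_2,
\end{equation}
where $a$ and $b$ depend only on $s$. They are smooth because the maps $v_1$ and $\bar v$ are linearly independent. It remains to show that $b=0$.

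Regard \eqref{eq:pencil} as a system for $(H_1,H_2,\Phi,a,b)$ of orders $(2,2,1,0,0)$. By \eqref{eq:var}, the kernel of its symbol consists of the $(h_1,h_2,\eta,\dot a,\dot b)$ such that, for all $\xi$,
\begin{equation}\label{eq:second}
\ip{\xi}{\eta}v'_1(\zeta)+\dot a\,v_1(\xi)+\dot b\,\bar v(\xi)+b\,\beta(\zeta,\xi)\big\{h_1v_1(\zeta)-h_2\bar v(\zeta)\big\}=0 .
\end{equation}
By Lemma~\ref{lem:count} with $q=2$, this kernel has dimension at least two for every $\zeta\neq0$.

By Lemma~\ref{lem:position}(c), $v_1\wedge\bar v$ has no nonzero root in $\cZ$, and $v_1(\cZ)$ and $\bar v(\cZ)$ are distinct planes. They meet in a line, so $\bar v(\zeta_1)=v_1(\zeta_2)\ne0$ for some $\zeta_1,\zeta_2\in\cZ$. These two covectors are independent, since otherwise $\zeta_1$ would be a root. Identify $\zeta_1,\zeta_2$ with the polynomials $1,z$, and identify the basis $v_1(\zeta_1),v_1(\zeta_2),\bar v(\zeta_2)$ of $\cV$ with $1,z,z^2$. On $\cZ$, the maps $v_1$, $\bar v$ and $v'_1$ are then multiplication by $1$, $z$ and $\chi=a+bz$.

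Suppose that $b\ne0$ at some point. Choose $\zeta\in\cZ$ that is not a multiple of $\chi$ and has $\beta(\zeta,\chi)\ne0$. With $\delta=\dot a+\dot bz$, equation \eqref{eq:second} for $\xi\in\cZ$ reads
\[
\ip{\xi}{\eta}\,\chi\zeta+\delta\,\xi+b\,\beta(\zeta,\xi)\,(h_1-h_2z)\,\zeta=0 .
\]
Taking $\xi=\chi$ shows that $\chi$ divides $h_1-h_2z$. So $(h_1,h_2)$ lies in a line.

Now consider a kernel element with $h_1=h_2=0$. Taking $\xi=\chi$ gives $\delta=-\ip{\chi}{\eta}\zeta$. Taking $\xi=\zeta$ then gives $\ip{\zeta}{\eta}\chi=\ip{\chi}{\eta}\zeta$, so $\ip{\chi}{\eta}=0$ and $\delta=0$. Since $v'_1(\zeta)=\chi\zeta\ne0$, equation \eqref{eq:second} yields $\eta=0$. The kernel therefore has dimension at most one, a contradiction. Hence $b=0$, which proves \eqref{eq:prop}.

\paragraph{Step 3: the operators are proportional.}
Fix a judge and suppress $j$. By \eqref{eq:prop}, $A'=\rho A+\kappa$, where $\kappa=g'-\rho g$ acts by multiplication. Combining \eqref{eq:sym} and \eqref{eq:system} gives the system
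\[
v'-\rho v=0,\qquad\kappa\wedge(p^0+AH)+\rho\,\omega-\omega'(\Phi)=0
\]
for $(H,\Phi,\rho)$, of orders $(1,1,0)$. Suppose that $\kappa\ne0$ at some point. By \eqref{eq:ranktwo}, we can choose $\zeta$ with $\kappa\wedge v(\zeta)\ne0$.

An element of the kernel of the symbol satisfies $\ip{\xi}{\eta}v'(\zeta)+\dot\rho\,v(\xi)=0$ for all $\xi$. Since $v$ has rank at least two, $\dot\rho=0$, and then $\eta=0$. The symbol of the second equation now gives $h\,\kappa\wedge v(\zeta)=0$, where $h$ is the variation of $H$. So the nullity is zero, contrary to Lemma~\ref{lem:count} with $q=1$. We conclude that $A'=\rho A$.

\paragraph{Step 4: the operators determine the structure.}
The components of $A$ commute, and so do those of $\rho A$. The first-order part of the commutators of the latter gives $v(d\rho)\wedge v(\xi)=0$ for all $\xi$. By \eqref{eq:ranktwo}, $v(d\rho)=0$. Hence $A$ commutes with multiplication by $\rho$.

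For $\gamma\in\cV^*$ and $k\ge0$, apply $\ip{\gamma}{A'}^k=\rho^k\ip{\gamma}{A}^k$ to the function $1=\sum_t\Phi_t=\sum_ts_t$. Since $\Phi_t$ and $s_t$ are eigenfunctions,
\[
\sum_t\ip{\gamma}{w'_t}^k\,\Phi_t=\sum_t\ip{\gamma}{\rho w_t}^k\,s_t .
\]
At each point, the distribution with mass $\Phi_t$ at $w'_t$ thus has the same moments as the distribution with mass $s_t$ at $\rho w_t$. Both have finite support, so they are equal.

The vector $w_t$ determines $\theta_t$, since its last $M$ entries sum to $1/\theta_t$, and hence also $\nu_t$. By Assumption~\ref{as:rank}, the second distribution therefore has $N$ distinct atoms. After relabeling, $w'_t=\rho w_t$ and $\Phi_t=s_t$. It follows that $\theta'_t=\theta_t/\rho$ and $\nu'_t=\nu_t$. The last equality fixes the relabeling, so it is the same at all points and for all judges. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

A judge who observes $T$ has the smooth value function $H^*_1(s)=\sum_t(\theta_{1t})_+s_t$. Let judge 1 observe $T$ with probability $\epsilon$ and receive the original signal otherwise. This replaces $H_1$ by $(1-\epsilon)H_1+\epsilon H_1^*$. Let $P^\epsilon$ be the resulting version of $P=(P_1,\dots,P_J)$.

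For generic signals, $A_1(H^*_1-H_1)\ne0$ at $s(x_0)$, and $G$ is onto by Lemma~\ref{lem:position}(a). By the implicit function theorem, for small $\epsilon>0$ there is a smooth map $\Phi$ near $s(x_0)$ with $P^\epsilon\circ\Phi=P$. The structure with $s'=\Phi\circ s$ and the modified signal is equivalent near $x_0$. Since $P^\epsilon\ne P$ at $s(x_0)$, we have $s'(x_0)\ne s(x_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $k$ be the highest order of derivative in $\Psi$, and fix a judge. For a smooth function $f$ on $\bar\Delta$, put
\[
H_f(s)=\int\Big(\sum_t\theta_ts_t\ell_t\Big)_+f(\ell)\,d\ell .
\]
The perturbed value function is $(1-\epsilon)H+\epsilon H_f$. The polytope $\{\ell\in\bar\Delta:\sum_t\theta_ts_t\ell_t\ge0\}$ has a fixed combinatorial type, and its vertices are rational in $s$. Integrating over its barycentric subdivision shows that $H_f$ is analytic on $\Delta$ when $f$ is a polynomial. It also shows that the derivatives of $H_f$ up to order $k$ at a point are continuous in $f\in C^k(\bar\Delta)$.

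Fix $s^0\in\Delta$. We claim that these derivatives at $s^0$ take all possible values as $f$ ranges over polynomials with $\int\ell f=0$. By homogeneity, we may use derivatives in $s_1,\dots,s_n$ with $s_N$ held fixed. If the claim fails, there are coefficients $c_\alpha$, not all zero, and a linear form $l$ such that
\[
\sum_{|\alpha|\le k}c_\alpha\,\partial^\alpha H_f(s^0)=\int l(\ell)f(\ell)\,d\ell
\]
for all polynomials $f$. By density, this holds for all smooth $f$.

Put $\tau=\sum_t\theta_ts^0_t\ell_t$ and $z=(\theta_t\ell_t)_{t\le n}$, so that $(\tau,z)$ are linear coordinates on $\R^N$. Let $Q_m(z)=\sum_{|\alpha|=m}c_\alpha z^\alpha$. As distributions on $\Delta$,
\[
Q_0\,\tau_++Q_1(z)\mathbf 1\{\tau>0\}+\sum_{m\ge2}Q_m(z)\,\delta_0^{(m-2)}(\tau)=l ,
\]
where $\delta_0$ is the Dirac distribution. The function $\tau$ takes both signs on $\Delta$. The region $\tau<0$ gives $l=0$, and the region $\tau>0$ then gives $Q_0=Q_1=0$. The highest nonzero $Q_m$ must vanish on $\{\tau=0\}\cap\Delta$. By homogeneity it vanishes on an open set of values of $z$, which is a contradiction. This proves the claim.

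For large $d$, the affine map from the affine hull of $\cF_d$ to the derivatives at $s^0$ is therefore onto. By analyticity, the corresponding map is onto at almost every $s$, for every judge. At each such $s\in\mathcal O$, the value of $\Psi$ is a nonzero polynomial in $(f_1,\dots,f_J)$, so it vanishes on a null set. Fubini's theorem completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:eval}}

The relabeling in Theorem~\ref{thm:main} does not depend on $x_0$, because the $\nu_t$ are distinct. So any equivalent structure has $\mu'=\mu$, and $s'=s$ on a dense set. By continuity, $s'=s$ on $\cX$.

For (a), the probability $\Pr(Y(d)=m\mid X=x)=\sum_ts_t(x)\mu_{dt}(m)$ is identified. Subtracting the observed $\Pr(D=d,Y=m\mid X=x,Z=j)$ gives $\Pr(D=1-d,Y(d)=m\mid X=x,Z=j)$. Expectations of additive utilities depend only on these quantities.

For (b), it remains to note that replacing each $\Gamma_t$ by another distribution with the same marginals leaves every $p_j$ unchanged.

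For (c), the marginals of each $\Gamma_t$ are point masses, so the set in (b) has one element. This gives the expected utility of every rule $\pi(X)$. If judge $j$ has an additive utility, then $\theta_{jt}=\ip{\gamma}{\nu_t}$ for some $\gamma\in\cV^*$. So $\ip{\gamma}{A_j}=\sum_tL_t$ is the identity operator, and $H_j=\ip{\gamma}{P_j-p^0}$. An equivalent structure with $\theta'_j=c\,\theta_j$ therefore has $H'_j=cH_j$ on $s(\cX)$. By Lemma~\ref{lem:envelope}(a), $a'_{jt}(s(x))=a_{jt}(s(x))$ wherever $s$ has full rank, and hence everywhere by continuity. Thus the joint distribution of $(D,Y(0),Y(1))$ given $X$ and $Z=j$ is identified. \qed

\end{document}
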